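# Endogenous Selection and Spillovers in Equilibrium: The Minimax Rate under Unknown Equilibrium Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Spillover Roy model when participation is an equilibrium of a complete-information game on one network of $n$ units, each with on the order of $d$ neighbors. The model has a probit selection index, linear outcome equations, independent shocks, a randomized binary instrument and no other covariates. The strategic interaction may have either sign and any bounded strength. The equilibrium may be chosen by any mechanism, including one that observes the outcome shocks. We show that the minimax rate for the structural parameters, over all such networks and mechanisms, is $\sqrt{d/n}+d^{-1/4}$ up to powers of $\log n$. A Heckman-type estimator attains this rate on every network in the class, once its exposure coefficients are corrected by a placebo regression on the instrument. The same rate holds for the direct, spillover and total effects of program expansions under which the average best response contracts toward a single point. The term $d^{-1/4}$ does not shrink with the sample size. It is unavoidable on networks of disjoint groups near a tipping point.

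## 1 Introduction

Programs with spillovers are seldom taken up by units acting alone. A student's willingness to join a program depends on which friends join. A government that designates places for a subsidy considers neighboring places together and often faces a quota. A unit's exposure to treated neighbors then depends on its own unobserved resistance to treatment. There may also be many equilibria, and the researcher rarely knows how one was chosen.

Trinh (2026) introduced the Spillover Roy model and decomposed the effect of a policy into direct and spillover parts. Identification there rests on treatment decisions being independent across units, and strategic participation is left as an open problem. Large neighborhoods do not make that problem negligible. With $d$ neighbors, the feedback from a unit's choice to its own exposure can be as small as $1/d$. But the variance of exposure, from which spillovers are learned, is then also of order $1/d$.

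This paper determines how accurately the model can be estimated when nothing is known about equilibrium selection. We keep its probit-linear specification and independent shocks, omit covariates, and take the instrument to be binary and randomized. Neighborhoods must be of comparable size $d$, but their arrangement is arbitrary. Up to logarithmic factors, the minimax error is

$$\rho=\sqrt{d/n}+d^{-1/4}.$$

Hence one network suffices for consistent estimation once $d$ and $n/d$ exceed a power of $\log n$. No uniqueness, stability or weak-dependence condition is needed. The best worst-case rate is $n^{-1/6}$, reached at $d=n^{2/3}$.

The results relate to three strands of research. *First*, several papers study treatment effects with strategic take-up. Hoshino and Yanagi (2023) and Balat and Han (2023) treat complete-information games in many small groups. On a large network, Kim (2020), Lin and Vella (2024) and Chen and Sasaki (2025) assume that shocks are private and that interactions are weak enough for the equilibrium to be unique. Choices are then conditionally independent. Menzel (2025) allows general equilibrium dependence, with estimands that are contingent on the realized assignment and the selection rule.

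*Second*, we contribute to the econometrics of games with multiple equilibria (Tamer, 2003). Leung (2019) obtains limit theory on one network by restricting both interaction strength and coordination. Graham and Pelican (2023) assume that the least equilibrium is played, and Menzel (2016) studies many exchangeable players. Epstein, Kaido and Seo (2016) and Gao and Li (2026) give confidence sets that are valid under unknown selection, the latter for network formation. Our question is how accurate any selection-robust procedure can be. The term $\sqrt{d/n}$ is familiar from linear peer-effect models (Lee, 2004; Hayes and Levin, 2024). To our knowledge, the term $d^{-1/4}$ and the matching upper bound are new.

*Third*, our estimator builds on Heckman (1979). It removes the reflection bias of Manski (1993) by using the instrument as a negative control outcome (Lipsitch, Tchetgen Tchetgen and Cohen, 2010). The proofs adapt the random-order argument of Radhakrishnan (1997), Maurey's sampling method (Pisier, 1981), and chaining with adaptive stopping (Ossiander, 1987).

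Section 2 presents the model and the estimands. Section 3 gives the estimator and its rate, Section 4 gives the lower bounds, and Section 5 concludes.

## 2 The Spillover Roy Model in Equilibrium

### 2.1 General Model Setup

Fix any constant $K\ge5$ and let $2\le d\le n$. Positive constants $c$ and $C$ depend only on $K$ and may change from line to line. We write $\mathbb E_n$, or a bar, for an average over units. The researcher observes the interaction matrix $W=(w_{ij})$ and one realization of $(Z_i,D_i,Y_i)_{i\le n}$. The exposure of unit $i$ is $S_i=\sum_jw_{ij}D_j$.

**Assumption 1** [Network]. We have $w_{ii}=0$ and $0\le w_{ij}\le K/d$. Rows of $W$ sum to one, columns sum to at most $K$, and $\sum_{i,j}w_{ij}^2\ge n/(Kd)$.

This covers the row-normalized adjacency matrix of every undirected graph with degrees between $d$ and $Kd$. Directed and weighted links are also allowed.

**Treatment selection**

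Let $t(z,s)=\beta+\alpha z+\lambda s$. A profile $D\in\{0,1\}^n$ is an *equilibrium* if

$$D_i=\mathbb 1\{t(Z_i,S_i)+\varepsilon_i^{D}+o_i\ge0\}\quad\text{for some }|o_i|\le K^2/d,\qquad i=1,\dots,n.\tag{1}$$

Pure Nash equilibria are the case $o_i=0$. They exist when $\lambda\ge0$ or $W$ is symmetric. The slack $o_i$ is of the order of one neighbor's influence. Our upper bounds allow it, and our lower bounds do not use it.

**Outcome determination with spillovers**

Potential and observed outcomes are

$$Y_i^{k}(s)=\beta_k+\delta_ks+\varepsilon_i^{k},\quad k\in\{0,1\},\qquad Y_i=Y_i^{D_i}(S_i).\tag{2}$$

Let $\theta=(\beta,\alpha,\lambda,\beta_1,\delta_1,\sigma_1,\beta_0,\delta_0,\sigma_0)$, where $\sigma_k$ is defined next.

**Assumption 2** [Shocks and instrument].

(i) The vectors $(\varepsilon_i^D,\varepsilon_i^1,\varepsilon_i^0)$ are i.i.d., with $\varepsilon_i^D\sim N(0,1)$, $\mathbb E[\varepsilon_i^k\mid\varepsilon_i^D]=\sigma_k\varepsilon_i^D$ and $\mathbb E e^{|\varepsilon_i^k|}\le K$.

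(ii) The $Z_i$ are i.i.d. Bernoulli$(\pi)$ and independent of the shocks, with $\pi\in[1/K,1-1/K]$ known.

(iii) $\theta\in\Theta:=\{\theta\in[-K,K]^9:\alpha\ge1/K\}$.

Part (i) includes the normal mixtures of Trinh (2026) with bounded component variances.

**Assumption 3** [Unknown selection]. The observed $D$ is an equilibrium. The choice among equilibria may depend on the instruments, the shocks, the parameters and any additional randomization.

**Example 1** (Peer effects in enrollment). Students enroll according to (1) with $\lambda>0$. Some friendship circles coordinate on high enrollment and others on low enrollment, possibly because of how well they expect to perform.

**Example 2** (Place-based policy under a quota). Let $W$ be symmetric. A government designates a fixed number of places to maximize $\sum_iD_i(\alpha Z_i+\varepsilon_i^D)+\frac\lambda2D^\top WD$. Put $b_i=\alpha Z_i+\lambda S_i+\varepsilon^D_i$. Exchanging a designated place $i$ for an undesignated place $j$ cannot help, so $b_j\le b_i+\lambda w_{ij}$. Thus (1) holds with the random intercept $\beta=-\min_{i:D_i=1}b_i$.

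### 2.2 The Set of Equilibria

The first result limits how much freedom a selection mechanism has.

**Theorem 1** (Number of Equilibria). *Under Assumptions 1–2, the expected number of equilibria is at most $\exp\{C(n/d)\log d\}$.*

*Proof.* See Appendix S1.1.

### 2.3 Causal Estimands

With resistance $V_i=\Phi(-\varepsilon_i^D)$, the marginal treatment effect is

$$\mathrm{MTE}(s,v)=\beta_1-\beta_0+(\delta_1-\delta_0)s-(\sigma_1-\sigma_0)\Phi^{-1}(v).$$

Following Trinh (2026), an expansion of size $\tau$ raises the propensity $P=\Phi(t)$ to $P+\tau(1-P)$. Write $t^\tau=\Phi^{-1}\{P+\tau(1-P)\}$. Let $D^\tau$ be any solution of (1) with $t^\tau$ in place of $t$, and let $S^\tau=WD^\tau$. The realized per capita effects are

$$\Delta_{\rm dir}=\mathbb E_n\big[Y_i^{D_i^\tau}(S_i)-Y_i\big],\qquad \Delta_{\rm sp}=\mathbb E_n\big[Y_i^{D_i^\tau}(S_i^\tau)-Y_i^{D_i^\tau}(S_i)\big],\qquad \Delta_{\rm tot}=\Delta_{\rm dir}+\Delta_{\rm sp}.$$

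Dividing by the induced share $\Delta_P=\bar D^\tau-\bar D$ gives the sample versions of the policy-relevant direct, spillover and total effects: PRDE, PRSE and PRTOT.

## 3 Estimation

### 3.1 A placebo correction for reflection

Let $u_i=S_i-\bar S$ and $\nu^2=\mathbb E_nu_i^2$. The three equations, indexed by $k\in\{D,1,0\}$, have dependent variables

$$R_i^D=D_i,\qquad R_i^1=D_iY_i,\qquad R_i^0=(1-D_i)Y_i.$$

For a candidate parameter, put $t_i=t(Z_i,S_i)$ and

$$q_i^D=Z_i,\qquad q_i^1=\frac{\phi(t_i)}{\Phi(t_i)},\qquad q_i^0=-\frac{\phi(t_i)}{1-\Phi(t_i)}.$$

The residuals are

$$\begin{aligned}e_i^D&=R_i^D-\Phi(t_i),\\ e_i^1&=R_i^1-\Phi(t_i)(\beta_1+\delta_1S_i+\sigma_1q_i^1),\\ e_i^0&=R_i^0-\{1-\Phi(t_i)\}(\beta_0+\delta_0S_i+\sigma_0q_i^0).\end{aligned}$$

If exposure were exogenous, one would make $e^k$ orthogonal to $1$, $q^k$ and $u$. The last condition fails in equilibrium, because a unit's choice affects its neighbors and returns in its own exposure.

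Informally, this feedback correlates every unit-level variable with $u_i$ in proportion to that variable's covariance with own take-up. The instrument is such a variable, and exposure has no causal effect on it. Its sample covariance with $u$ therefore measures the feedback.

Let $\bar R^k_z$ be the mean of $R_i^k$ among units with $Z_i=z$, and define

$$\hat c^k=\frac{\mathbb E_n[(R_i^k-\bar R^k_{Z_i})D_i]}{\max\{\mathbb E_n[(Z_i-\bar Z)D_i],\,1/\log n\}}.$$

The estimator $\hat\theta$ is any minimizer over $\Theta$ of

$$Q=\sum_{k\in\{D,1,0\}}\Big\{\big|\mathbb E_n e_i^k\big|+\big|\mathbb E_nq_i^ke_i^k\big|+\nu^{-1}\big|\mathbb E_nu_i(e_i^k-\hat c^kZ_i)\big|\Big\}.\tag{3}$$

If $\nu=0$, choose it arbitrarily. The criterion has nine moments for nine parameters. It does not use $d$ and does not require solving the game.

### 3.2 Rate of convergence

**Theorem 2** (Estimation under Unknown Selection). *Suppose Assumptions 1–2 hold. There is an event of probability at least $1-C/n$ on which the data generated by every equilibrium satisfy*

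$$\|\hat\theta-\theta\|\le C(\log n)^C\Big(\sqrt{d/n}+d^{-1/4}\Big).$$

*The event can be chosen to be the same for all $\beta\in[-K,K]$.*

*Proof.* See Appendix S1.2.

The bound therefore holds for every mechanism in Assumption 3. It also holds in Example 2 whenever the intercept lies in $[-K,K]$. The MTE inherits the rate for $v$ bounded away from $0$ and $1$.

### 3.3 Policy-relevant effects

The average best response under the policy is $\Psi_\tau(s)=\mathbb E\,\Phi(t^\tau(Z_i,s))$. If it has several fixed points, the effect of the policy can depend on which one is reached. We exclude this for the counterfactual only. The observed equilibrium remains unrestricted.

**Theorem 3** (Direct, Spillover and Total Effects). *Suppose Assumptions 1–3 hold, $\theta$ is nonrandom, and $0\le\tau\le1-1/K$. Suppose some $s^*\in[0,1]$ satisfies*

$$|\Psi_\tau(s)-s^*|\le(1-1/K)|s-s^*|\quad\text{for all }s\in[0,1].\tag{4}$$

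*Estimate $\Delta_P$, $\Delta_{\rm sp}$ and $\Delta_{\rm tot}$, respectively, by evaluating*

$$\begin{gathered}s^*-\bar D,\qquad \{\delta_1s^*+\delta_0(1-s^*)\}(s^*-\bar S),\\ s^*(\beta_1+\delta_1s^*)+(1-s^*)(\beta_0+\delta_0s^*)+(\sigma_1-\sigma_0)\,\mathbb E\phi(t^\tau(Z_i,s^*))-\bar Y\end{gathered}\tag{5}$$

*at $\hat\theta$ and any fixed point of the estimated $\Psi_\tau$. Estimate $\Delta_{\rm dir}$ by subtraction. With probability at least $1-C/n$, all four errors are at most $C(\log n)^C\rho$, for every counterfactual equilibrium $D^\tau$.*

*Proof.* See Appendix S1.3.

The rate carries over to PRDE, PRSE and PRTOT when the induced share is bounded away from zero. Condition (4) holds whenever $(1-\tau)|\lambda|\le(1-1/K)\sqrt{2\pi}$.

## 4 Lower Bounds

**Theorem 4** (Both Terms Are Necessary). *Let $\tilde\delta$ be any estimator. In each case below there is a model satisfying Assumptions 1–3, with $\delta_0=\delta_1=\delta$ and $D$ an exact Nash equilibrium, in which the stated event has probability at least $1/4$.*

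*(i) On any network satisfying Assumption 1: $|\tilde\delta-\delta|\ge c\sqrt{d/n}$.*

*(ii) On the network of $n/(d+1)$ disjoint complete groups, where $d+1$ divides $n$ and $d\ge C\log n$: $|\tilde\delta-\delta|\ge c\,d^{-1/4}(\log n)^{-3/4}$.*

*Proof.* See Appendix S1.4.

Theorems 2 and 4 show that $\rho$ is the minimax rate up to logarithmic factors. On the group network with $\delta_0=\delta_1=\delta$, the PRSE of every policy with $\Delta_P\ne0$ equals $\delta$. Both lower bounds therefore apply directly to the PRSE.

The exponent $1/4$ has a simple source. At a tipping point the average best response is tangent to the diagonal. Perturbations of the size of sampling noise, $d^{-1/2}$, then produce two equilibria about $d^{-1/4}$ apart. Choosing between them according to the group's mean outcome shock, which is also of size $d^{-1/2}$, imitates a spillover of slope $d^{-1/2}/d^{-1/4}$. Theorem 2 shows that no other network in the class, and no other mechanism, does more damage.

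## 5 Conclusion

In the model studied here, strategic participation does not prevent consistent estimation from one network, even when interactions are strong and equilibrium selection is unknown. One correction to a standard selection estimator is enough, and its worst-case rate can be improved only by logarithmic factors.

Several questions remain. We have not optimized the logarithmic factors, and Theorem 2 is uninformative for bounded degrees. The proof of Theorem 4(ii) uses an unstable equilibrium and a mechanism that observes outcome shocks, so excluding either may permit a faster rate. Covariates and shocks that are correlated across units are not covered.

## References

Balat, J. and S. Han (2023). Multiple treatments with strategic substitutes. *Journal of Econometrics* 234.

Chen, L. and Y. Sasaki (2025). Heterogeneous effects of endogenous treatments with interference and spillovers in a large network. arXiv:2512.14515.

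Epstein, L., H. Kaido and K. Seo (2016). Robust confidence regions for incomplete models. *Econometrica* 84.

Gao, W. Y. and M. Li (2026). Single-network finite-sample inference in strategic network formation models. arXiv:2607.27505.

Graham, B. and A. Pelican (2023). Scenario sampling for large supermodular games. arXiv:2307.11857.

Hayes, A. and K. Levin (2024). Minimax rates for the linear-in-means model reveal an identifiability-estimability gap. arXiv:2410.10772.

Heckman, J. (1979). Sample selection bias as a specification error. *Econometrica* 47.

Hoshino, T. and T. Yanagi (2023). Treatment effect models with strategic interaction in treatment decisions. *Journal of Econometrics* 236.

Kim, B. (2020). Analysis of randomized experiments with network interference and noncompliance. arXiv:2012.13710.

Lee, L.-F. (2004). Asymptotic distributions of quasi-maximum likelihood estimators for spatial autoregressive models. *Econometrica* 72.

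Leung, M. (2019). Inference in models of discrete choice with social interactions using network data. arXiv:1911.07106.

Lin, Z. and F. Vella (2024). Endogenous treatment models with social interactions: An application to the impact of exercise on self-esteem. arXiv:2408.13971.

Lipsitch, M., E. Tchetgen Tchetgen and T. Cohen (2010). Negative controls: A tool for detecting confounding and bias in observational studies. *Epidemiology* 21.

Manski, C. (1993). Identification of endogenous social effects: The reflection problem. *Review of Economic Studies* 60.

Menzel, K. (2016). Inference for games with many players. *Review of Economic Studies* 83.

Menzel, K. (2025). Fixed-population causal inference for models of equilibrium. arXiv:2501.19394.

Ossiander, M. (1987). A central limit theorem under metric entropy with $L_2$ bracketing. *Annals of Probability* 15.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique.

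Radhakrishnan, J. (1997). An entropy proof of Bregman's theorem. *Journal of Combinatorial Theory A* 77.

Rudelson, M. and R. Vershynin (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability* 18.

Tamer, E. (2003). Incomplete simultaneous discrete response model with multiple equilibria. *Review of Economic Studies* 70.

Trinh, D. (2026). Endogenous selection and spillovers: Bayesian inference for policy-relevant causal effects. arXiv:2608.25720.

# Supplementary Appendices

## S1 Proofs

Throughout, $L=\log n$ and $r=n/d$. The *type* of unit $i$ is $(Z_i,\varepsilon_i^D,\varepsilon_i^1,\varepsilon_i^0)$. Put

$$D_i(s)=\mathbb 1\{t(Z_i,s)+\varepsilon_i^D\ge0\},\qquad \Psi(s)=\mathbb ED_i(s).$$

On $[-5,5]$, the function $\Psi$ has bounded derivatives and takes values in $[c,1-c]$.

For $x\in\{0,1\}^n$, let $\mathcal E_x$ be the event that $x$ is an equilibrium. It equals $\bigcap_i\mathcal E_{x,i}$, where $\mathcal E_{x,i}$ depends only on the type of $i$. The event $\mathcal E_{x,i}$ contains $\{D_i((Wx)_i)=x_i\}$ and exceeds it by probability at most $C/d$. In particular, types remain independent conditionally on $\mathcal E_x$.

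### S1.1 Proof of Theorem 1

Let $a(s)=\log\{\Psi(s)/(1-\Psi(s))\}$ on $[0,1]$, extended along its tangent for $s>1$. For $b\in\{0,1\}$, let $\ell(b,s)=ba(s)-\log(1+e^{a(s)})$. Then

$$\Pr(\mathcal E_x)\le\exp\Big\{Cr+\sum_i\ell(x_i,(Wx)_i)\Big\}.$$

The derivative $\partial_s\ell$ is Lipschitz on $[0,\infty)$, so

$$\ell(b,s')\ge\ell(b,s)+\partial_s\ell(b,s)(s'-s)-C(s'-s)^2.$$

Draw independent uniform times $T_1,\dots,T_n$ on $(0,1)$, and set

$$\hat S_i=T_i^{-1}\sum_jw_{ij}x_j\mathbb 1\{T_j<T_i\},\qquad p_T(x)=\prod_{i:T_i\le1/d}\frac12\prod_{i:T_i>1/d}e^{\ell(x_i,\hat S_i)}.$$

Each factor is a distribution for $x_i$ given the earlier coordinates. Hence $\sum_xp_T(x)=1$.

Fix $x$. Given $T_i$, the variable $\hat S_i$ has mean $(Wx)_i$ and variance at most $K/(dT_i)$. Since $\ell\le0$,

$$\mathbb E_T\log p_T(x)\ge\sum_i\ell(x_i,(Wx)_i)-r\log2-Cn\int_{1/d}^1\frac{K}{d\,y}\,\mathrm dy.$$

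Jensen's inequality gives $\Pr(\mathcal E_x)\le e^{Cr\log d}\,\mathbb E_Tp_T(x)$. Summing over $x$ completes the proof. ∎

### S1.2 Proof of Theorem 2

**Conventions**

We write $A\lesssim B$ for $A\le CL^CB$. An event holds *with high probability* if it fails with probability $O(n^{-A})$, where the fixed exponent $A$ can be made as large as needed. We may intersect polynomially many such events.

Since $\Theta$ is bounded, we may assume that $n$ is large and $\rho\le L^{-C}$ for a large $C$. In particular, $d$ and $r$ exceed any required power of $L$.

Rounding $\beta$ to a grid of mesh $1/n$ enlarges the slack in (1) by at most $1/d$, and no argument depends on the constant in that slack. A union bound over the grid lets us treat $\beta$ as fixed.

With high probability all outcome shocks are at most $L^2$ in absolute value. We apply concentration inequalities to shocks truncated at this level. Truncation changes means, including means conditional on $\mathcal E_{x,i}$, by less than any power of $1/n$. We omit these errors.

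Fix $s_0\in n^{-1}\mathbb Z\cap[0,1]$ and $M\in\{2^j\sqrt r:j\ge0\}$ with $M\le2\sqrt n$. Call an equilibrium *admissible* if

$$|\bar S-s_0|\le1/n\qquad\text{and}\qquad M/2\le\max(\|u\|,\sqrt r)\le M.$$

Every equilibrium is admissible for one of polynomially many pairs $(s_0,M)$, so it suffices to treat one pair. We repeatedly use

$$\rho M\ge1,\qquad \sqrt n\le\sqrt d\,M,\qquad d^{-1/2}\le\rho^2.$$

A *response* is a function $X_i(b,s)=f(Z_i,b,s)+f_1(Z_i,b,s)\varepsilon_i^1+f_0(Z_i,b,s)\varepsilon_i^0$ whose coefficients, and their first three derivatives in $s\in[-5,5]$, are bounded by $C$. Write $X_i(s)=X_i(D_i(s),s)$. Then $\mathbb E|X_i(s)-X_i(s')|^2\lesssim|s-s'|$.

The response is *centered* if $\mathbb EX_i(s)=0$ for all $s$. At the true parameter, $e^k$ and $q^ke^k$ are centered responses. For a centered response and an admissible equilibrium, define

$$\xi_i=D_i(s_0)-\Psi(s_0),\qquad v_i=D_i-D_i(s_0),\qquad \zeta_i=X_i(D_i,S_i)-X_i(s_0).$$

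Here $\xi$ has i.i.d. entries, while $v$ and $\zeta$ depend on the equilibrium.

Besides the Bernstein and Hoeffding inequalities, we use three standard facts. Let $T$ be a fixed matrix.

*Hanson–Wright* (Rudelson and Vershynin, 2013). For independent centered $\xi_i$ bounded by one, with probability at least $1-2e^{-\omega}$,

$$|\xi^\top T\xi-\mathbb E\xi^\top T\xi|\le C(\sqrt\omega\|T\|_F+\omega\|T\|_{\rm op}).$$

*Decoupling.* Label the units by distinct nonzero vectors of a binary vector space with at most $2n$ elements. Each linear functional defines the set $I$ of units on which it equals one. For $i\ne j$, exactly a quarter of these sets contain $i$ and omit $j$. Writing $\eta_{I^c}$ for $\eta$ with its coordinates in $I$ set to zero,

$$\langle T\eta,\zeta\rangle=\sum_iT_{ii}\eta_i\zeta_i+4\operatorname{avg}_I\sum_{i\in I}(T\eta_{I^c})_i\zeta_i.\tag{S1}$$

*Linear and bilinear forms.* Let $\eta_i,\eta_i'$ be centered functions of the type of $i$, of size $\lesssim1$. Hoeffding's inequality and (S1) give, with high probability,

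$$|(T\eta)_i|\lesssim\|T_{i\cdot}\|\ \text{ for all }i,\qquad |\langle T\eta,\eta'\rangle-\mathbb E\langle T\eta,\eta'\rangle|\lesssim\|T\|_F.\tag{S2}$$

**(i) Approximating equilibrium exposures**

Let $y_0\in[Ld^{-1/2},2Ld^{-1/2})$ and $y_1\in[d^{-3/4},2d^{-3/4})$ be integer powers of two. Put $H(y)=M^2/(dy^2)$.

**Lemma 1.** *For each dyadic $y\in[y_1,1]$ there is a nonrandom set $\mathcal A_y\subset[-4,4]^n$ with $\log|\mathcal A_y|\lesssim H(y)$. Its members have norm $\lesssim M$ and support size $\lesssim M^2/y^2$. With high probability, $\|W\xi\|_\infty\le y_0$, and every admissible equilibrium has approximants $a^y\in\mathcal A_y$ such that*

$$\|S-s_0\mathbf 1-W\xi-a^y\|_\infty\le y,\qquad \|v\|_1+\|\zeta\|_1\lesssim\sqrt nM.$$

*Proof.* Let $g_j=|t(Z_j,s_0)+\varepsilon_j^D|$, so that $\Pr(g_j\le y)\le y$. With high probability, $\|W\xi\|_\infty\le y_0$ and, for all $i$ and all $y\ge y_1/L$,

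$$\sum_jw_{ij}\mathbb 1\{g_j\le y\}\le Cy,\qquad \#\{j:g_j\le y\}\le Cny.\tag{S3}$$

The vector to be approximated is

$$z:=S-s_0\mathbf 1-W\xi=(\Psi(s_0)-s_0)\mathbf 1+Wv.$$

It satisfies $\|z\|\lesssim M$ and $\|z\|_\infty\le2$. Let $\Gamma=\sum_j|v_j|g_j$. If $v_j\neq0$, then $g_j\le C(|S_j-s_0|+1/d)\le C$.

*Sampling.* Discard the coordinates of $v$ with $g_j\le cy$. By (S3), this changes each coordinate of $Wv$ by at most $y/6$. For the remaining nonzero coordinates, round $g_j$ up to a dyadic number $\bar g_j$. Keep coordinate $j$ independently with probability

$$p_j=\min\{1,L^3\bar g_j/(dy^2)\},$$

and give it the value $v_j/p_j$ if kept. Call the result $\hat v$.

Apply (S3) at each of the $O(L)$ dyadic levels of $\bar g_j$. This shows that each coordinate of $W\hat v$ has variance at most $Cy^2/L^2$. Its random summands are at most $Cy/L^3$. By the Bernstein and Markov inequalities, some realization has $\|W\hat v-Wv\|_\infty\le y/3$ and at most $4L^3\Gamma/(dy^2)$ nonzero entries. Each entry takes one of $O(L)$ values.

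Form $(\Psi(s_0)-s_0)\mathbf 1+W\hat v$, and set to zero its entries of size at most $2y/3$. The resulting $a^y$ is within $y$ of $z$ in every coordinate. It satisfies $|a_i^y|\le2|z_i|$ and is supported where $|z_i|\ge y/3$.

Thus, for any number $\bar\Gamma$, all admissible equilibria with $\Gamma\le\bar\Gamma$ are approximated from one nonrandom set. Its log-cardinality is $\lesssim\bar\Gamma/(dy^2)$, and its members obey the stated norm and support bounds.

*Bounding $\Gamma$.* Suppose $v_j\ne0$ and $g_j\in(y,2y]$, with $y\ge Cy_0$. Then $|z_j|\ge cy$, so $j$ lies in the support of an approximant at a scale comparable to $y$.

Apply a binomial tail bound to every possible support. With high probability, simultaneously for all dyadic $y$ and all $\bar\Gamma=2^lM^2\le Cn$ with $\bar\Gamma\geq\Gamma$, the number of such $j$ is

$$\lesssim y\cdot M^2/y^2+\bar\Gamma/(dy^2)+1.$$

Units with $g_j\le Cy_0$ contribute $\lesssim ny_0^2\lesssim M^2$ to $\Gamma$. Multiplying the display by $2y$ and summing over levels gives $\Gamma\lesssim M^2+d^{-1/2}\bar\Gamma$. We can take $\bar\Gamma\le2\Gamma+M^2$, so $\Gamma\lesssim M^2$. This yields the sets $\mathcal A_y$.

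Finally, (S3) with $y=M/\sqrt n$ gives $\|v\|_1\le Cny+\Gamma/y\lesssim\sqrt nM$. The bound on $\zeta$ follows from $|\zeta_i|\lesssim|v_i|+|S_i-s_0|$. ∎

Set $a^y=0$ at the scale $y=2$. From now on we work on the event of Lemma 1. All probability bounds refer to intersections with that event.

**(ii) Weighted sums of equilibrium increments**

**Lemma 2.** *Fix $I\subset\{1,\dots,n\}$. Let $h$ be supported on at most $m\in[1,n]$ units of $I$, with $\|h\|_\infty\le\bar h$. Suppose $(h,\bar h,m)$ depends only on types outside $I$, and put $B=\bar h\sqrt m$. Let $\omega\ge0$, with $\omega=0$ unless $I$ contains all units. For any fixed $A$, outside an event of probability $\exp\{-(1+\omega)L^A\}$, every admissible equilibrium satisfies*

$$|\langle h,\zeta\rangle|\lesssim\Lambda:=\rho BM+\bar h(\omega\sqrt nM)^{1/2}+\bar h\omega.$$

*Proof.* Let $U=M/\sqrt m$, and note that $\bar h\le B\le\rho BM$. If $U>d^{1/4}$, the trivial bound $|\langle h,\zeta\rangle|\lesssim\bar hm=BM/U$ suffices. Otherwise, let $y_*$ be the smallest dyadic number at least $\max(y_0,Ud^{-1/4})$. For $y\ge y_*$ we have $y\ge d^{-1/2}$ and $y^2\ge Ud^{-3/4}$, so

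$$B\sqrt{yH(y)}=\frac{BM}{\sqrt{dy}}\le\rho BM,\qquad \bar hH(y)=\frac{BMU}{dy^2}\le\rho BM.\tag{S4}$$

*Coarse scales.* Condition on the types outside $I$. For fixed $a^y,a^{2y}$ with $\|a^y-a^{2y}\|_\infty\le3y$, consider the link

$$\sum_ih_i\{X_i(s_0+a_i^y)-X_i(s_0+a_i^{2y})\}.$$

Its summands are independent, centered and $\lesssim\bar h$. Its variance is $\lesssim\min(B^2y,\bar h^2\sqrt nM)$. Apply Bernstein's inequality with tail exponent $L^C(1+H(y)+\omega)$, and take a union bound over pairs. By (S4), every link with $y\ge y_*$ is $\lesssim\Lambda$. It remains to bound

$$\sum_ih_i\{X_i(D_i,S_i)-X_i(s_0+a_i^{y_*})\}.\tag{S5}$$

*The case $U>d^{-1/4}$.* Here $y_*\lesssim Ud^{-1/4}$. The $i$th difference in (S5) is

$$\lesssim y_*+\mathbb 1\{|t(Z_i,s_0+a_i^{y_*})+\varepsilon_i^D|\le Cy_*\}.$$

A binomial tail bound and a union over $\mathcal A_{y_*}$ show that (S5) is $\lesssim\bar h(my_*+H(y_*)+1+\omega)$. This is $\lesssim\Lambda$, by (S4) and $\bar hmU=BM$.

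*The case $U\le d^{-1/4}$.* Now $y_*=y_0$. Using one more link, replace $s_0+a_i^{y_0}$ in (S5) by $s_i'=s_0+a_i^{y_0}-2y_0$. Then $0\le S_i-s_i'\le4y_0$.

Fix a profile $x$ and a candidate $s'$ with $0\le(Wx)_i-s'_i\le4y_0$ for all $i$. Condition on $\mathcal E_x$ and on the types outside $I$. The variables

$$F_i=X_i(x_i,(Wx)_i)-X_i(s_i'),\qquad i\in I,$$

are then independent, of size $\lesssim1$, and have second moments $\lesssim y_0$.

By Theorem 1 and Lemma 1, $\log\sum_{x,s'}\Pr(\mathcal E_x)\lesssim M^2$. Apply the conditional Bernstein inequality with tail exponent $L^C(M^2+\omega)$, multiply by $\Pr(\mathcal E_x)$, and sum over $(x,s')$. Simultaneously for all equilibria, $\sum_ih_iF_i$ differs from its conditional mean by

$$\lesssim B\sqrt{y_0(M^2+\omega)}+\bar h(M^2+\omega)\lesssim\Lambda.$$

The last step uses $\sqrt{y_0}\lesssim\rho$, $\ B^2y_0\lesssim\bar h^2\sqrt nM$, and $\bar hM^2=BMU$.

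We next compute the conditional mean. Let $\mu_b(s,s')=\mathbb E[X_i(s)-X_i(s')\mid D_i(s)=b]$. On the region $s'\le s$, this function has bounded second derivatives. Indeed, given $Z_i$, each value of $(D_i(s),D_i(s'))$ corresponds to an interval for $\varepsilon_i^D$ whose endpoints are affine in $(s,s')$.

Moreover, $\mu_b(s,s)=0$, and centering gives $\Psi(s)\mu_1+(1-\Psi(s))\mu_0=0$. Hence there is a bounded Lipschitz function $\kappa$ with

$$\mu_b(s,s')=(b-\Psi(s))\,\kappa(s)(s-s')+O((s-s')^2).$$

Conditioning on $\mathcal E_{x,i}$ instead adds an error $\lesssim1/d$. At $x=D$, the conditional mean of $\sum_ih_iF_i$ is therefore

$$\kappa(s_0)\sum_ih_i\xi_i(S_i-s_i'),\tag{S6}$$

up to an error

$$\lesssim y_0\sum_i|h_i|(|v_i|+|u_i|+y_0)\lesssim y_0B\{(\sqrt nM)^{1/2}+M\}\lesssim\rho BM.$$

Here we used $\|v\|^2=\|v\|_1$.

To bound (S6), return to the unconditioned law of the types in $I$. Write

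$$S-s'=2y_0\mathbf 1+W\xi+\sum_{y_1\le y<y_0}(a^y-a^{2y})+\text{remainder},$$

where every entry of the remainder is at most $y_1$ in size. We pair each piece with the vector $(h_i\xi_i)$.

- The remainder contributes at most $y_1B\sqrt n\lesssim\rho BM$.
- By Hoeffding's inequality and a union bound, the layer at scale $y$ contributes $\lesssim By\sqrt{1+H(y)+\omega}\lesssim\Lambda$. The constant vector is handled in the same way.
- The piece $W\xi_I$ gives a quadratic form with zero diagonal. Its matrix has Frobenius norm at most $CB/\sqrt d$ and operator norm at most $C\bar h$. By Hanson–Wright it contributes $\lesssim\Lambda$.
- The piece $W\xi_{I^c}$ occurs only when $\omega=0$. By Hoeffding's inequality it contributes $\lesssim B$. ∎

**Lemma 3.** *Let $\eta$ be as in (S2), and let $T$ be fixed with $\|T\|_F\le n^C$. With high probability, every admissible equilibrium satisfies*

$$\Big|\sum_iX_i(D_i,S_i)\Big|\lesssim\rho\sqrt nM,\tag{S7}$$

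$$|\langle T\eta,\zeta\rangle|\lesssim\rho\|T\|_FM+\max_i|T_{ii}|\sqrt nM+1,\tag{S8}$$

$$|\langle u,\zeta\rangle|\lesssim\rho M^2.\tag{S9}$$

*Proof.* For (S7), take $h=\mathbf 1$ in Lemma 2 and note that $|\sum_iX_i(s_0)|\lesssim\sqrt n$.

For (S8), use (S1). The diagonal term is controlled by $\|\zeta\|_1\lesssim\sqrt nM$. For each $I$, the vector $T\eta_{I^c}$ has norm $\lesssim\|T\|_F$. Discard its entries below $n^{-2}$, and split its remaining entries in $I$ into $O(L)$ groups by dyadic size. Each group has $B\lesssim\|T\|_F$. Apply Lemma 2 to each with $\omega=0$.

For (S9), write $u=W\xi+\sum_{y_1\le y\le1}(a^y-a^{2y})+O(y_1)$, where the last term is bounded entrywise. The first term is covered by (S8). The last contributes $\lesssim y_1\sqrt nM\lesssim\rho M^2$.

Apply Lemma 2 to every possible layer $a^y-a^{2y}$, with $I$ the set of all units, $\bar h=3y$, $B\lesssim M$ and $\omega=H(y)$. The failure probability permits a union bound over these layers. Each contributes

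$$\lesssim\rho M^2+M(\sqrt nM/d)^{1/2}+M^2/(dy)\lesssim\rho M^2.\qquad∎$$

**(iii) Variables uncorrelated with own take-up carry negligible reflection bias**

**Lemma 4.** *Let $\eta$ be as in (S2), with $\mathbb E\eta_i\xi_i=0$. With high probability, every admissible equilibrium satisfies*

$$\|u\|\ge cM,\qquad |\langle u,Z\rangle|\lesssim\sqrt rM,\qquad |\langle u,\eta\rangle|\lesssim\rho M^2.$$

*Proof.* Let $W_0=(I_n-\mathbf 1\mathbf 1^\top/n)W$. Then $u=W_0D$ and $W_0\mathbf 1=0$. By Assumption 1, $\|W_0\|_{\rm op}\le C$ and $cr\le\|W_0\|_F^2\le Cr$. The rows and columns of $W_0$ have norm at most $Cd^{-1/2}$, and its diagonal entries are $O(1/n)$.

In this proof, $\zeta$ refers to the centered response $b-\Psi(s)$. Thus $D=\Psi(S)+\xi+\zeta$.

*First claim.* By (S2), $cr\le\|W_0\xi\|^2\le Cr$. We also have

$$W_0\xi=u-W_0\{\Psi(S)-\Psi(\bar S)\mathbf 1\}-W_0\zeta.$$

Take the inner product with $W_0\xi$, and apply (S8) with $T=W_0^\top W_0$. This gives

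$$cr\le C\sqrt r\,\|u\|+CL^C\rho\sqrt rM.$$

Since $L^C\rho$ is small and $M\le2\max(\|u\|,\sqrt r)$, we obtain $\|u\|\ge cM$.

*Second claim.* Write $\langle u,Z\rangle=\langle W_0(\xi+v),Z-\pi\mathbf 1\rangle$. By (S2) this is $\lesssim\sqrt r+d^{-1/2}\|v\|_1\lesssim\sqrt rM$.

*Third claim.* Let $\gamma=\Psi'(s_0)$ and $N=\Psi(S)-\Psi(s_0)\mathbf 1-\gamma u$. Then $\|N\|_1\le CM^2$, and

$$(I_n-\gamma W_0)u=W_0(\xi+\zeta+N).$$

The matrix on the left may be singular. Raise each of its singular values below $\rho$ to $\rho$, and let $k$ be the number raised. Call the resulting matrix $J=I_n-\gamma W_0+E$. With $G=J^{-1}W_0$ and $P=J^{-1}E$,

$$u=G(\xi+\zeta+N)+Pu.\tag{S10}$$

These matrices are nonrandom. They satisfy

$$\|G\|_{\rm op}\le\frac C\rho,\qquad \|G_{\cdot j}\|\le\frac{C}{\rho\sqrt d}\le C\rho,\qquad \|P\|_{\rm op}\le1,\qquad \|P\|_F\le\sqrt k.$$

We need two further bounds. Let the columns of $O$ be the $k$ affected left singular vectors, so that $\|O^\top-\gamma O^\top W_0\|_{\rm op}\le\rho$. Each row of $O^\top W_0$ then has norm at least $c$. Since $\|G\|_F\ge\rho^{-1}\|O^\top W_0\|_F$, we get

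$$\|P\|_F\le C\rho\|G\|_F.$$

Each column of $O^\top$ has norm at most $Cd^{-1/2}+\rho$, so each row of $E$ has norm at most $C\rho^2$. The identity $G=W_0+(\gamma W_0-E)G$ now gives

$$|G_{ii}|\le C\rho\,d^{-1/2}.$$

Next we show that $\|G\|_F\lesssim M$. By (S10),

$$\|G\xi\|^2=\langle G\xi,u-Pu\rangle-\langle G^\top G\xi,\zeta\rangle-\langle G^\top G\xi,N\rangle.$$

The first term is $\lesssim\|G\|_FM$. The matrix $G^\top G$ has Frobenius norm at most $C\|G\|_F/\rho$, diagonal entries at most $Cd^{-1/2}$, and row norms at most $C$. Hence (S8) shows that the second term is $\lesssim\|G\|_FM+M^2$. By (S2), the third is $\lesssim\|N\|_1\lesssim M^2$.

In the other direction, (S2) shows that $\|G\xi\|^2$ differs from $\operatorname{Var}(\xi_1)\|G\|_F^2$ by $\lesssim\|G\|_F/\rho\le\|G\|_FM$. Thus $\|G\|_F^2\lesssim\|G\|_FM+M^2$, and so $\|G\|_F\lesssim M$.

Finally, take the inner product of (S10) with $\eta$. The term $\langle G\xi,\eta\rangle$ has mean zero because $\mathbb E\eta_i\xi_i=0$. By (S2) and (S8),

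$$\begin{aligned}|\langle G\xi,\eta\rangle|&\lesssim\|G\|_F,&\qquad |\langle G^\top\eta,\zeta\rangle|&\lesssim\rho\|G\|_FM+\rho\sqrt rM+1,\\ |\langle G^\top\eta,N\rangle|&\lesssim\rho\|N\|_1,&\qquad |\langle P^\top\eta,u\rangle|&\lesssim\rho\|G\|_FM.\end{aligned}$$

Each is $\lesssim\rho M^2$. ∎

**(iv) The criterion at the true parameter**

By Lemma 4, $\nu$ is of order $M/\sqrt n$. By (S7), the first two moments for each $k$ in (3) are $\lesssim\rho\nu$.

For the third moment, let $X=e^k$ and define

$$c^k=\frac{\operatorname{Cov}(X_i(s_0),\xi_i)}{\operatorname{Cov}(Z_i,\xi_i)},\qquad \eta_i=X_i(s_0)-c^k(Z_i-\pi).$$

The denominator is at least $c$, because $\alpha\ge1/K$. By construction, $\mathbb E\eta_i\xi_i=0$.

Replacing $(R_i^k,D_i)$ in $\hat c^k$ by their values at exposure $s_0$ changes it by $\lesssim M/\sqrt n$, by Lemma 1. The resulting averages have i.i.d. terms, so $|\hat c^k-c^k|\lesssim M/\sqrt n$. Since $u$ sums to zero,

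$$\langle u,e^k-\hat c^kZ\rangle=\langle u,\eta\rangle+\langle u,\zeta\rangle-(\hat c^k-c^k)\langle u,Z\rangle.$$

Lemma 4 and (S9) show that the right side is $\lesssim\rho M^2$. Therefore $Q(\hat\theta)\le Q(\theta)\lesssim\rho\nu$.

**(v) From the criterion to the parameters**

Let $q_i^k=q^k(Z_i,S_i)$ be evaluated at the true parameter. We first show that

$$\mathbb E_n\big(b_1+b_2q_i^k+b_3u_i/\nu\big)^2\ge c\|b\|^2\quad\text{for all }b\in\mathbb R^3.\tag{S11}$$

The difference $q^k(1,s)-q^k(0,s)$ has constant sign and size at least $c$. Applying (S7) to the centered response $(Z_i-\pi)q^k(0,s)$ gives $|\mathbb E_n(Z_i-\pi)q_i^k|\ge c$. In contrast, $\mathbb E_n(Z_i-\pi)$ and $\mathbb E_n(Z_i-\pi)u_i/\nu$ are $\lesssim d^{-1/2}$, the latter by Lemma 4.

Let $\Xi$ be the square root of the left side of (S11). Averaging the linear form against $Z_i-\pi$ yields $|b_2|\le C\Xi+o(1)(|b_1|+|b_3|)$. Orthonormality of $1$ and $u/\nu$ yields $|b_1|+|b_3|\le C(\Xi+|b_2|)$. Together these prove (S11).

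Consider the selection equation. Subtract its moments at $\theta$ and at $\hat\theta$, so that the terms in $\hat c^D$ cancel. The averages of $\Phi(\hat t_i)-\Phi(t_i)$ against $1$, $Z_i$ and $u_i/\nu$ are then all $\lesssim\rho\nu$. Write $\hat t_i-t_i=b_1+b_2Z_i+b_3u_i/\nu$. Since $\Phi'\ge c$ on the relevant range,

$$c\|b\|^2\le\mathbb E_n(\hat t_i-t_i)\{\Phi(\hat t_i)-\Phi(t_i)\}\lesssim\rho\nu\|b\|.$$

So $\|b\|\lesssim\rho\nu$. As $b_3=\nu(\hat\lambda-\lambda)$ and $\nu\le1$, the errors in $(\beta,\alpha,\lambda)$ are $\lesssim\rho$. The root mean square of $\hat t_i-t_i$ is $\lesssim\rho\nu$.

For the treated outcome,

$$e_i^1(\theta)-e_i^1(\hat\theta)=\Phi(t_i)f_i+O(|\hat t_i-t_i|),\qquad f_i=(\hat\beta_1-\beta_1)+(\hat\delta_1-\delta_1)S_i+(\hat\sigma_1-\sigma_1)q_i^1.$$

Replacing the estimated $q_i^1$ by its true value changes the second moment in (3) by $\lesssim\rho\nu$. Hence the averages of $\Phi(t_i)f_i$ against $1$, $q_i^1$ and $u_i/\nu$ are $\lesssim\rho\nu$. Since $\Phi(t_i)\ge c$, the same use of (S11) shows that the errors in $(\beta_1,\delta_1,\sigma_1)$ are $\lesssim\rho$. The untreated outcome is handled identically, with weight $1-\Phi(t_i)$. ∎

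### S1.3 Proof of Theorem 3

Apply Hoeffding's inequality on a grid, and use monotonicity in $s$. With high probability, for all $i$, all $s\in[0,1]$ and $o=\pm K^2/d$,

$$\Big|\sum_jw_{ij}\mathbb 1\{t^\tau(Z_j,s)+\varepsilon_j^D+o\ge0\}-\Psi_\tau(s)\Big|\lesssim d^{-1/2}.$$

Let $a=\max_i|S_i^\tau-s^*|$. All best responses are monotone in the same direction. Each $D^\tau_j$ is therefore bracketed by the displayed indicators at the endpoints of $[s^*-a,s^*+a]\cap[0,1]$. Condition (4) gives $a\le(1-1/K)a+CL^Cd^{-1/2}$, so $a\lesssim d^{-1/2}$.

Put $D_i^*=\mathbb 1\{t^\tau(Z_i,s^*)+\varepsilon_i^D\ge0\}$. These variables are i.i.d. with mean $s^*$. We can have $D_i^\tau\ne D_i^*$ only if $|t^\tau(Z_i,s^*)+\varepsilon_i^D|\lesssim d^{-1/2}$, which holds for a fraction $\lesssim d^{-1/2}$ of the units. Replacing $(D_i^\tau,S_i^\tau)$ by $(D_i^*,s^*)$ thus changes each estimand by $\lesssim d^{-1/2}$. Moreover, by (S2),

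$$|\mathbb E_n(D_i^*-s^*)S_i|\le n^{-1}\|W^\top(D^*-s^*\mathbf 1)\|_1\lesssim d^{-1/2}.$$

The remaining averages are either observed or have i.i.d. terms. Also $\mathbb E[D_i^*\varepsilon_i^k]=\sigma_k\mathbb E\phi(t^\tau(Z_i,s^*))$. So the estimands equal (5) up to errors $\lesssim d^{-1/2}$.

By (4), any fixed point $\hat s$ of the estimated map satisfies

$$|\hat s-s^*|\le(1-1/K)|\hat s-s^*|+C\|\hat\theta-\theta\|.$$

The expressions in (5) are Lipschitz in $(\theta,s^*)$, so Theorem 2 completes the proof. ∎

### S1.4 Proof of Theorem 4

In both parts, $\alpha=1$, and $\varepsilon_i^0=\varepsilon_i^1=\varepsilon_i$ is standard normal and independent of $\varepsilon_i^D$. We construct two models, with $\delta=0$ and $\delta=\delta'$, whose data distributions are within total variation distance $1/2$. Any estimator then errs by at least $\delta'/2$ with probability at least $1/4$ in one of them.

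**Part (i)**

Take $\beta=\lambda=0$ and $\beta_0=\beta_1=-\delta\,\mathbb ED_i$. The Kullback–Leibler divergence between the two models is $\frac12\delta'^2\sum_i\operatorname{Var}(S_i)\le C\delta'^2r$. Take $\delta'=c/\sqrt r$ and apply Pinsker's inequality.

**Part (ii)**

*A tipping point.* Let $m=d+1$ and $F(t)=\pi\Phi(t+1)+(1-\pi)\Phi(t)$. Set

$$\lambda=1/F'(0),\qquad s^\circ=F(0),\qquad A=-\lambda^2F''(0)/2\ge c,$$

$$b=C_1(L/d)^{1/4},\qquad \beta=-\lambda s^\circ+\lambda Ab^2.$$

We choose a small constant $\vartheta$ below. We then take $C_1$ large, and finally $d/L$ so large that $b$ is small. Both $\lambda$ and $|\beta|$ are less than $5$. A Taylor expansion gives

$$\Psi(s)-s=A\{b^2-(s-s^\circ)^2\}+O(b^3)\qquad\text{for }|s-s^\circ|\le3b.\tag{S12}$$

*Two nearby equilibria.* Consider one group. Unit $i$ participates when its exposure is at least $\chi_i=-(\beta+Z_i+\varepsilon_i^D)/\lambda$. The $\chi_i$ are i.i.d. with distribution function $\Psi$.

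Call an index $k$ *low* if $\chi_{(k)}\le(k-1)/d$. Treating the $k$ units with the smallest thresholds is an exact Nash equilibrium if and only if $k$ is low and $k+1$ is not.

Reveal the instruments. Then reveal the thresholds in decreasing order, together with the identities of their units. Let $k_+$ be the first low index at or below $\lfloor d(s^\circ+2b)\rfloor$. Let $k_-+1$ be the next index that is not low, and stop there.

By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution of the thresholds is uniformly within $\sqrt{2L/m}$ of $\Psi$, except with probability $2n^{-4}$. By (S12), outside that event, $k_++1$ is not low and

$$|k_\pm/d-(s^\circ\pm b)|\le2\vartheta b.$$

Whether these conclusions hold is determined by the revealed information. If they fail, select any equilibrium. From now on suppose that they hold.

Both candidate profiles are determined by the revealed information, and the upper one is an equilibrium. The lower one is an equilibrium if no unrevealed threshold lies in $((k_--1)/d,\chi_{(k_-+1)})$. This interval has length at most $2/d$, because $k_-+2$ is low.

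The unrevealed thresholds are conditionally independent, with densities at most $C$. The lower profile is therefore an equilibrium with conditional probability $p\ge(1-C/d)^m\ge c_0$. The constant $c_0>0$ does not depend on $\vartheta$.

*Outcomes.* Put

$$s^\dagger=s^\circ+(1-3\vartheta)b,\qquad \delta'=\frac1{12b\sqrt{mL}}\ge c\,d^{-1/4}L^{-3/4}.$$

In each model take $\beta_0=-\delta s^\dagger$ and $\beta_1=\beta_0+\delta/d$. In a group with $k$ treated units, every outcome is then $Y_i=\delta(k/d-s^\dagger)+\varepsilon_i$.

Let $\mathcal N=\sqrt m\,\bar\varepsilon$, where the average is over the group. Selection will depend on the outcome shocks only through $\mathcal N$. The deviations $Y_i-\bar Y$ are then independent of all other observables and have the same law in both models. It suffices to match the joint law of the chosen profile and $\sqrt m\,\bar Y$, given the revealed information.

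When $\delta=0$, we have $\sqrt m\,\bar Y=\mathcal N$. When $\delta=\delta'$, it equals $\mathcal N+a_+$ at the upper profile and $\mathcal N-a_-$ at the lower one, where $a_\pm=\sqrt m\,\delta'|k_\pm/d-s^\dagger|$. With $T=a_++a_-$, we have $T\le1/(4\sqrt L)$ and $a_+/T\le5\vartheta$.

*Matching the two laws.* Define the nonnegative function

$$g(y)=\begin{cases}T\sum_{j\ge0}\phi'(y-jT),&y<0,\\ -T\sum_{j\ge1}\phi'(y+jT),&y\ge0.\end{cases}$$

Telescoping gives $T^{-1}\int_{y-T}^yg=\phi(y)$ for $y\notin(0,T)$. On $(0,T)$, the two sides differ by $\sum_{j\in\mathbb Z}\{\phi(jT)-\phi(y+jT)\}$. By Poisson summation this is $O(T^{-1}e^{-2\pi^2/T^2})$. The identity therefore holds up to an $L^1$ error of $O(n^{-4})$.

Put $f(y)=T^{-1}\int_{y-a_+}^yg$. Subtracting the identities at $y$ and $y-a_+$ gives

$$\phi(y)-f(y)=\phi(y-a_+)-f(y-T),\tag{S13}$$

again up to an $L^1$ error of $O(n^{-4})$.

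The function $g(y)$ is a Riemann sum for $\phi(y)$, with error at most $CT(1+|y|)\phi(y)$. Hence, for $|y|\le1/T$, both $f(y)$ and $f(y-a_-)$ are at most $C\vartheta\phi(y)$. Choose $\vartheta$ so that $C\vartheta\le c_0$. For $|y|>1/T$, both are at most $\phi(y)$, and that region has Gaussian mass $O(n^{-8})$.

Now define the two mechanisms. When the lower profile is an equilibrium, select it with probability

$$\frac1p\min\Big\{\frac{f(\mathcal N)}{\phi(\mathcal N)},c_0\Big\}\quad\text{if }\delta=0,\qquad \frac1p\min\Big\{\frac{f(\mathcal N-a_-)}{\phi(\mathcal N)},c_0\Big\}\quad\text{if }\delta=\delta'.$$

Otherwise select the upper profile.

Up to $L^1$ errors of $O(n^{-4})$, the subdensity of $\sqrt m\,\bar Y$ at the lower profile is $f$ in both models. At the upper profile, the two subdensities are the two sides of (S13). The laws of one group's data are thus within $O(n^{-4})$ in total variation. Applying the mechanisms independently across groups gives a total distance of $O(n^{-3})$, which is below $1/2$. ∎
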